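# Optimal Binning and Budget Allocation for Aggregated Regression under Gaussian Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning–aggregation (BinAgg) computes private regression estimates and synthetic data from noisy sums over privately chosen bins. It is analyzed under Gaussian differential privacy (GDP), but its bins come from PrivTree, which needs order $h$ records to split a cell at depth $h$. We determine how far this step can be improved.

We give a $\mu$-GDP splitting rule for trees of unbounded depth. Among all $\mu$-GDP trees that split empty cells with probability at most $q<1/2$, it maximizes the worst-case splitting probability exactly, for every cell and every count at once. It needs about $\sqrt{2h\log(1/q)}/\mu$ records at depth $h$.

We then find the best leading constant, as $h\to\infty$, when bin sums with tight sensitivity are also released with Gaussian scale-mixture noise. Only the largest noise scale matters. The root-sum-of-squares budget split is therefore unimprovable for Gaussian noise, whereas an arbitrarily small contamination lets the tree and the sums each use nearly the whole budget, to leading order.

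Finally, take fixed dimension $d$, Gaussian errors, and covariates uniform on an unknown dyadic cube $R$ times narrower than the public box. The best tree-based procedure jumps from inconsistency to full efficiency at sample size $\sqrt{2d\log R}/\mu$.

## 1 Introduction

Analysts of small confidential datasets rarely know tight ranges for their variables, and they have few records to spend on finding them. The BinAgg method of Lin, Slavković and Bhoomireddy (2025) starts from a public box, partitions it privately, and releases a noisy count, covariate sum and response sum for each bin. These summaries yield both a regression estimator and a synthetic dataset. The authors report robustness to loose bounds, and they leave better binning and privacy allocation as open directions.

Two choices in BinAgg bear on these questions. The partition is produced by a pure-DP algorithm whose guarantee is converted to GDP. The budget is then divided between the partition and the sums by the composition theorem. We give matching upper and lower bounds for both steps, measuring a partition by the number of records a cell must hold to be subdivided.

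**Main Contributions.** (1) We construct a tree algorithm, HazardTree, in which every cell is split at least as often as if it alone were tested with the entire budget. This is exactly optimal in the worst case for a given false-split rate, and the tree stays small; see Algorithm 1 and Theorems 1–3. (2) For bin sums with tight sensitivity and Gaussian scale-mixture noise, we determine the optimal leading constant of the splitting threshold. It depends on the tail of the noise and not on its variance; see Theorem 4. (3) In a stylized fixed-dimensional model of loose bounds, we find the sharp sample size at which tree-based BinAgg matches ordinary least squares (OLS). PrivTree fails at every constant multiple of that sample size; see Algorithm 2 and Theorem 5.

### 1.1 Related Work

Early private decompositions divide the budget among a fixed number of levels (Cormode et al., 2012). PrivTree (Zhang et al., 2016), the closest algorithm to ours, removes the depth limit by using a threshold linear in the depth. We retain its independent decisions and its subcritical branching in empty regions. He (2026) analyzes its resolution error, and *Hierarchies for Free* (2027) studies optimal heavy hitters on trees under pure DP.

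Ghazi et al. (2022) show that counting on trees has error linear in the height under pure DP. Approximate DP with multiplicative error permits a logarithmic dependence. Lebeda et al. (2026) and Bao et al. (2026) give further algorithms for finding heavy nodes. Under exact GDP, a splitting threshold logarithmic in the depth is impossible.

Our notion of exact optimality follows Desfontaines et al. (2022) and Harrison and Manurangsi (2026), who maximize release probabilities for disjoint categories. The latter also exhibit a cost of releasing counts through additive noise. In our setting a record belongs to infinitely many nested cells.

Our lower bounds are packing arguments in the style of Hardt and Talwar (2010). For a single level, the order $\sqrt h$ is known from Bun and Steinke (2016). What is new is the exact attainment of the bound at all levels together, and the sharp allocation result. The proof of the latter treats the middle and the tails of a privacy curve separately, as Liu et al. (2022) do when certifying GDP.

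## 2 Preliminaries

### 2.1 Differential Privacy

Datasets are neighbors if they differ by adding or removing one record $(x,y)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set
$$\Gamma_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu).$$
This function is increasing and concave on $[0,1]$.

**Definition 1** (Dong et al., 2022). Distributions $P,P'$ are *$\mu$-close* if $\mathbb E_{P'}\psi\le\Gamma_\mu(\mathbb E_P\psi)$ for every test $\psi$ with values in $[0,1]$. An algorithm is *$\mu$-GDP* if its outputs on neighbors are $\mu$-close.

Replacing $\psi$ by $1-\psi$ shows that closeness is symmetric. We use the following facts from the same paper.

- Closeness is preserved by post-processing.
- Adding $\mathcal N(0,I/\mu^2)$ to a statistic of Euclidean sensitivity one is $\mu$-GDP.
- Adaptive composition of a $\mu_1$-close step and a $\mu_2$-close step is $\sqrt{\mu_1^2+\mu_2^2}$-close.
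- The outputs of a $\mu$-GDP algorithm on datasets differing by $c$ records are $c\mu$-close (group privacy).

### 2.2 DP Binning Algorithms

Rescale the public box to $[0,1)^d$. A *binning algorithm* outputs a finite measurable partition of it. We write $K_0$ for its expected number of bins on the empty dataset.

The *dyadic tree* halves each cell along its widest side, breaking ties by index. A cell $v$ of depth $h(v)$ has volume $2^{-h(v)}$ and holds $c(v)$ records. A *tree algorithm* outputs the leaves of a subtree grown from the root. A cell is *reached* if it belongs to that subtree, and *split* if it is an internal node.

**Definition 2.** Let $0<q<1/2$. A tree algorithm is *$q$-sparse* if, on every dataset, every empty cell satisfies
$$\mathbb P(v\text{ is split})\le q\,\mathbb P(v\text{ is reached}).$$

Some such condition is needed, since an algorithm could otherwise split everything to a large depth.

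**Definition 3.** The *splitting threshold* $t_h$ of a binning algorithm is the least integer $c$ with the following property. For every dataset, every depth-$h$ cell $v$ with $c(v)\ge c$, and every $x\in v$, the bin containing $x$ has volume less than $2^{-h}$ with probability at least $1/2$.

For a tree algorithm, this event says that $v$ is split.

PrivTree, with the default parameters used in BinAgg, splits a reached cell of depth $h$ when
$$\max\{c(v)-h\tau,\,-\tau\}+\mathrm{Lap}(3/\varepsilon)>0,\qquad \tau=3\log 2/\varepsilon .$$
Below the root it splits reached empty cells with probability $1/4$, and its threshold satisfies $t_h\ge h\tau$.

Define $z_h$ by $\Phi(-z_h)=q^{h+1}$. Then $0<z_0<z_1<\cdots$ and $z_h\sim\sqrt{2h\log(1/q)}$.

## 3 Methodology

### 3.1 The Splitting Rule

Call $\lambda:\mathbb R\to(0,\infty)$ an *admissible hazard* if it is nondecreasing and log-concave, and $\Lambda(u)=\int_{-\infty}^u\lambda$ is finite. Its survival function is $S=e^{-\Lambda}$.

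We use two choices. The *Gaussian hazard* is $\lambda_G(u)=\phi(u)/\Phi(-u)$, for which $S(u)=\Phi(-u)$. For $a\ge1$, the *flattened hazard* replaces $\log\lambda_G$ by its tangent to the left of $a$:
$$
\lambda_a(u)=\begin{cases}\lambda_G(a)e^{\delta(u-a)},&u\le a,\\ \lambda_G(u),&u>a,\end{cases}
\qquad \delta=\lambda_G(a)-a .
$$

> **Algorithm 1: HazardTree**
>
> **Input:** Covariates, budget $\mu_{\rm bin}$, rate $q\in(0,1/2)$, admissible hazard $\lambda$.
>
> 1. Set $b_{-1}=-\infty$ and $b_h=S^{-1}(q^{h+1})$.
> 2. Starting at the root, split each reached cell of depth $h$ and count $c$ independently with probability
> $$p_h(c)=\frac{S(b_h-\mu_{\rm bin}c)}{S(b_{h-1}-\mu_{\rm bin}c)}=\exp\Big(-\int_{b_{h-1}}^{b_h}\lambda(u-\mu_{\rm bin}c)\,du\Big).$$
>
> **Output:** The leaves.

With the Gaussian hazard, $b_h=z_h$. Each cell draws a fresh noisy count *conditioned on exceeding its parent's threshold*, and splits if the draw also exceeds its own threshold. As in PrivTree, each reached cell requires one count and one random draw.

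### 3.2 Aggregation

Given the bins, we release
$$
Y_B=\sum_{x_i\in B}f_B(x_i,y_i)+\sigma_BG_B,\qquad \|f_B\|_2\le1. \tag{1}
$$
Here $f_B$ takes values in $\mathbb R^k$, the $G_B$ are standard normal vectors, and the $\sigma_B$ are unreleased copies of a random scale $\sigma\ge1/\mu_{\rm agg}$. All noise variables are independent. A constant $\sigma$ gives the Gaussian mechanism.

**Remark on Sensitivity.** We normalize the joint Euclidean norm. As printed, Algorithm 2 of Lin et al. (2025) gives each of the $d$ covariate sums the budget $\mu_s$, so their joint cost can reach $\sqrt d\,\mu_s$.

> **Algorithm 2: Regression with HazardTree**
>
> **Input:** Dataset, budgets $\mu_{\rm bin},\mu_{\rm agg}$, rate $q$, integer $r$, public nominal sample size $n$.
>
> 1. Run Algorithm 1 with the Gaussian hazard. Halve every leaf $r$ more times in each coordinate.
> 2. Clip the responses to $[-\log n,\log n]$. For a bin with center $m_B$ and side lengths $w_B$, release (1) with $\sigma=1/\mu_{\rm agg}$ and
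> $$f_B(x,y)=\big(1,\ (x-m_B)/w_B,\ y/\log n\big)/\sqrt{d+2},$$
> where the division by $w_B$ is coordinatewise.
> 3. Invert this linear map to obtain the noisy count $\tilde c_B$, the noisy sum $\tilde s_B$ of $(1,x)$, and the noisy response sum $\tilde t_B$. Discard bins with $\tilde c_B<\sqrt n$.
>
> **Output:** $\big(\sum_B\tilde s_B\tilde s_B^\top/\tilde c_B\big)^{-1}\sum_B\tilde s_B\tilde t_B/\tilde c_B$, or zero if the matrix is singular.

The last step is the weighted least squares fit of Lin et al. Their bias correction is not needed in the regime of Theorem 5.

## 4 Theoretical Results

The proofs are collected in the Appendix.

### 4.1 Privacy Guarantees

**Theorem 1 (Privacy).** *With the hazard $\lambda_G$ or any $\lambda_a$, Algorithm 1 is $\mu_{\rm bin}$-GDP and $q$-sparse. For fixed parameters it outputs $O((1+n)^3)$ bins in expectation on $n$ records. With $\lambda_a$, its outputs on neighbors are also within total variation distance $\mu_{\rm bin}/a$.*

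No composition over levels is used. If the count is constant along a path, the stopping depth has the law of a rounded noisy count. A drop in the count removes an interval from the range of the noise. Log-concavity of the hazard ensures that such removals cannot help an adversary.

### 4.2 Optimal Binning

**Theorem 2 (Exact Optimality).** *Let $\mu>0$ and $0<q<1/2$.*

*(i) For every $q$-sparse $\mu$-GDP tree algorithm, every depth-$h$ cell $v$, and every dataset consisting of $c$ records in $v$,*
$$\mathbb P(v\text{ is split})\le\Phi(\mu c-z_h).$$

*(ii) Algorithm 1 with the Gaussian hazard and $\mu_{\rm bin}=\mu$ satisfies, for every dataset and every finite set $V$ of cells,*
$$\mathbb P(\text{all cells of }V\text{ are split})\ge\prod_{v\in V}\Phi\big(\mu c(v)-z_{h(v)}\big).$$

*In particular, it attains the smallest threshold in this class, $t_h=\lceil z_h/\mu\rceil$, at every depth.*

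The output is also not much larger than (ii) requires. For $0<\omega<1$, call a cell of depth $h\ge1$ *$\omega$-light* if $\mu_{\rm bin}c(v)\le\omega z_{h-1}$. All other cells, including the root, are *$\omega$-heavy*. Let $H_\omega$ be their number.

**Theorem 3 (Size).** *With the Gaussian hazard, the expected number of bins on any dataset is at most $C H_\omega\le C'(1+n^2\mu_{\rm bin}^2)$. The constants depend only on $q$ and $\omega$.*

### 4.3 Budget Allocation

**Theorem 4 (Optimal Allocation).** *Consider the release (1) with $\mu_{\rm agg}<\mu$. Put $\nu=1/\operatorname{ess\,sup}\sigma\in[0,\mu_{\rm agg}]$.*

*(i) Suppose the sensitivity is tight: for each $x$ there is a $y$ with $\|f_B(x,y)\|_2=1$ for all bins $B\ni x$. Take any binning algorithm with $K_0<\infty$, not necessarily a tree. If the bins and sums together are $\mu$-GDP, then*
$$\liminf_{h\to\infty}\frac{t_h}{\sqrt h}\ge\sqrt{\frac{2\log2}{\mu^2-\nu^2}}. \tag{2}$$
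*For a $\mu$-GDP binning algorithm with $K_0<\infty$ and no sums, (2) holds with $\nu=0$.*

*(ii) Let $0<\mu_{\rm bin}<\sqrt{\mu^2-\nu^2}$ and $0<q<1/2$. For all sufficiently large $a$, Algorithm 1 with hazard $\lambda_a$, followed by (1), is $\mu$-GDP. Its threshold satisfies $t_h\le z_h/\mu_{\rm bin}+L$, where $L$ does not depend on $h$.*

Letting $q\uparrow1/2$ and $\mu_{\rm bin}\uparrow\sqrt{\mu^2-\nu^2}$ shows that the constant in (2) is sharp.

For Gaussian noise, $\nu=\mu_{\rm agg}$, so no binning method can beat the root-sum-of-squares rule. This applies to the counts and response sums of BinAgg, whose joint sensitivity is attained by a response at its bound.

A slight change in the noise removes this cost. Let $\sigma=10/\mu$ with probability $10^{-4}$, and $\sigma=1/(0.99\mu)$ otherwise. The noise variance is about $1.03/\mu^2$, and the constant in (2) is $1.005$ times that of a tree released with no sums. Gaussian noise of the same variance forces a factor of about $5.8$. This comparison concerns the leading term only, and $L$ may be large.

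### 4.4 Statistical Inference

Fix $d$ and $\mu$. Let $R=R_n$ be a power of two, and let $Q$ be a dyadic cube of side $1/R$ and center $m$. The records are independent, with
$$x_i=m+u_i/R,\qquad y_i=\beta_0+\beta^\top u_i+e_i .$$
Here $u_i$ is uniform on $[-\frac12,\frac12)^d$, $e_i\sim\mathcal N(0,1)$ is independent of $u_i$, and $(\beta_0,\beta)$ is fixed. We write $\hat\beta$ for the estimated slope on $x$ divided by $R$.

A *tree-based procedure* builds a $\mu$-GDP dyadic tree from the covariates alone, with $K_0\le R^{o(1)}$. It then uses the responses only through their per-bin sums after clipping at $\pm\log n$. The tree algorithm may depend on $n$ and $R$, but it is not told $Q$.

**Theorem 5 (Sharp Threshold under Loose Bounds).** *Suppose $n\to\infty$ and $n\mu/\sqrt{2d\log R}\to\gamma\in(0,\infty)$.*

*(i) If $\gamma>1$, Algorithm 2 can be tuned, using only $n,d,\mu,\gamma$, to be a $\mu$-GDP tree-based procedure such that, for every sequence of cubes,*
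$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,12I_d).$$
*This is the limit law of non-private OLS.*

*(ii) If $\gamma<1$, then for every tree-based procedure and all large $n$ there are a cube $Q$ and coefficients with $\beta_0=0$, $\|\beta\|_2\le1$, such that $\mathbb P(\|\hat\beta-\beta\|_2\ge1/2)\ge0.4$.*

*(iii) If the tree is PrivTree with fixed $\varepsilon$, the conclusion of (ii) holds for every $\gamma$.*

## 5 Numerical Comparison

The simulations of Lin et al. use $\mu=1$ and the allocation $1:3:3:3$. This gives $\mu_{\rm bin}=1/\sqrt{28}$, which their conversion turns into $\varepsilon\approx0.151$. The table evaluates the threshold formulas at this budget. We take $q=1/4$ to match PrivTree's rate below the root. No simulation is involved.

| Depth $h$ | 4 | 9 | 49 | 99 |
|---|---|---|---|---|
| PrivTree, lower bound $\lceil h\tau\rceil$ | 56 | 125 | 676 | 1365 |
| HazardTree, exact value $\lceil z_h/\mu_{\rm bin}\rceil$ | 17 | 26 | 61 | 87 |

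Such depths arise even with tight bounds, because cutting each of $d$ coordinates once takes $d$ levels.

## 6 Discussion

Converting PrivTree to GDP gives a splitting threshold of order $h$ where order $\sqrt h$ is attainable. HazardTree with the Gaussian hazard can replace it without changing the rest of the privacy accounting.

Our optimality criterion is the worst case for each cell. Finer bins do not always improve regression, since each bin carries its own noise. The lower bound in Theorem 5 concerns tree-based procedures and not all private estimators. We have not optimized the constant $L$ in Theorem 4, and its best value would determine the depth at which contaminated noise becomes useful in practice.

## Appendix

### A Two Lemmas

**Lemma 1.** *Run Algorithm 1 with any admissible hazard, allowing an infinite output. Let $D'$ be $D$ with one record added. If a test has expectation $\alpha$ under $D$, its expectation under $D'$ is at most $S(S^{-1}(\alpha)-\mu_{\rm bin})$.*

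**Proof.** Write $\mu=\mu_{\rm bin}$, and draw the decisions of all cells in advance. Let $v_0,v_1,\dots$ be the cells containing the added record, and let $c_0\ge c_1\ge\cdots$ be their counts in $D$. Let $J$ be the first index whose decision is not to split.

The output is a function of $J$ and of the decisions off this path. Those decisions are independent of $J$ and have the same law under $D$ and $D'$. It therefore suffices to consider tests based on $J$.

Define
$$I_j=(b_{j-1}-\mu c_j,\ b_j-\mu c_j],\qquad I=\bigcup_{j\ge0}I_j .$$
Because the counts are nonincreasing, these intervals are disjoint and ordered from left to right. The counts are eventually constant and $b_j\to\infty$, so $I$ contains a right half-line.

Put $\rho(u)=\lambda(u-\mu)/\lambda(u)$. Monotonicity of $\lambda$ gives $\rho\le1$, and log-concavity makes $\rho$ nondecreasing. Set
$$A(t)=\int_{I\cap(-\infty,t]}\lambda,\qquad A_1(t)=\int_{I\cap(-\infty,t]}\rho\lambda .$$
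Both tend to infinity with $t$. Let $U$ and $U'$ have survival functions $e^{-A}$ and $e^{-A_1}$. They lie in $I$ almost surely, and
$$\mathbb P(U>b_j-\mu c_j)=\prod_{i\le j}p_i(c_i),\qquad \mathbb P(U'>b_j-\mu c_j)=\prod_{i\le j}p_i(c_i+1).$$
Thus $J$ is distributed as the index of the interval containing $U$ under $D$, and of the interval containing $U'$ under $D'$. It suffices to bound tests of $U$ against $U'$.

On $I$ their likelihood ratio is $\rho\,e^{A-A_1}$. It is nondecreasing, because $\rho$ is nondecreasing and at most one. For $\alpha\in(0,1)$ choose $t$ with $e^{-A(t)}=\alpha$. By the Neyman–Pearson lemma, the power is at most $e^{-A_1(t)}$.

Let $s=S^{-1}(\alpha)$, $E=I\cap(-\infty,t]$ and $F=(-\infty,s]$. Then $\int_E\lambda=\int_F\lambda$. Also $(\rho-\rho(s))(1_E-1_F)\ge0$ everywhere, since both factors are nonpositive on $F$ and nonnegative off $F$. Integrating against $\lambda$ gives
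$$A_1(t)=\int_E\rho\lambda\ \ge\ \int_F\rho\lambda=\Lambda(s-\mu).$$
The power is therefore at most $S(s-\mu)$. The cases $\alpha\in\{0,1\}$ follow because $U$ and $U'$ have equivalent laws. ∎

**Lemma 2.** *The hazards $\lambda_G$ and $\lambda_a$ are admissible, and $\lambda_G(u)/u$ decreases on $(0,\infty)$. The survival function of $\lambda_a$ is $S_a(u)=\Phi(-g(u))$, where $g(u)\ge u$ and $0<g'\le1$. Moreover, $|S_a'|\le1/a$.*

**Proof.** Let $G$ be standard normal. We have $(\log\lambda_G)'(u)=\lambda_G(u)-u>0$, and
$$\lambda_G'(u)=1-\operatorname{Var}(G\mid G>u)<1 .$$
So $\lambda_G$ is increasing and log-concave. For $u>0$ we get $u\lambda_G'<u<\lambda_G$, so $\lambda_G(u)/u$ decreases.

Replacing part of a concave function by its tangent shows that $\lambda_a$ is admissible and $\lambda_a\ge\lambda_G$. Hence $g=\Lambda_G^{-1}\circ\Lambda_a$ satisfies $g(u)\ge u$ and $S_a=\Phi(-g)$, with
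$$g'(u)=\lambda_a(u)/\lambda_G(g(u)).$$
For $u\ge a$ this is at most one. For $u\le a$ we have $\lambda_a=\delta\Lambda_a$, so $g'=\delta\,(\Lambda_G/\lambda_G)\circ g$. The function
$$\frac{\Lambda_G(x)}{\lambda_G(x)}=\int_0^\infty\frac{\lambda_G(x-s)}{\lambda_G(x)}\,ds$$
is nondecreasing by log-concavity. Therefore $g'(u)\le g'(a)\le1$.

Finally, the Mills ratio bound $\lambda_G(a)\le a+1/a$ gives $\delta\le1/a$. For $u\le a$, we have $|S_a'|=\delta\Lambda_ae^{-\Lambda_a}\le1/a$. For $u>a$, we have $|S_a'|\le\lambda_Ge^{-\Lambda_G}=\phi(u)\le1/a$. ∎

### B Proofs

**Proof of Theorem 1.** Write $\mu=\mu_{\rm bin}$. For $\lambda_G$, the bound in Lemma 1 equals $\Gamma_\mu(\alpha)$. For $\lambda_a$, put $s=S_a^{-1}(\alpha)$. Lemma 2 gives
$$S_a(s-\mu)\le\Phi(-g(s)+\mu)=\Gamma_\mu(\alpha),\qquad S_a(s-\mu)\le\alpha+\mu/a .$$
These prove the GDP and total variation claims. Sparsity holds because $p_h(0)=q$.

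Let $N_h$ be the expected number of split cells at depth $h$. On the empty dataset each such cell is split with probability $q^{h+1}$. By group privacy, on $n$ records this probability is at most $\Phi(\mu n-z_h)$. At most $n$ cells of a given depth are nonempty, so sparsity gives
$$N_h\le n\,\Phi(\mu n-z_h)+2qN_{h-1},\qquad h\ge1.$$
Since $z_h$ is at least a constant times $\sqrt{h+1}$, we have $\sum_h\Phi(\mu n-z_h)=O((1+n)^2)$. Summing the recursion and using $2q<1$ yields $\sum_hN_h=O((1+n)^3)$. The number of bins is one more than the number of split cells. ∎

**Proof of Theorem 2.** (i) On the empty dataset, sparsity applied along the path to $v$ gives $\mathbb P(v\text{ is split})\le q^{h+1}=\Phi(-z_h)$. Now apply group privacy.

(ii) For any admissible hazard, $p_j(c)$ is nondecreasing in $c$. Every ancestor of $v$ holds at least $c(v)$ records, so
$$\mathbb P(v\text{ is split})\ge\prod_{j=0}^{h(v)}p_j(c(v))=S\big(b_{h(v)}-\mu_{\rm bin}c(v)\big). \tag{3}$$
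For $\lambda_G$ the right side is $\Phi(\mu c(v)-z_{h(v)})$.

The probability that all of $V$ is split is the product of the decision probabilities over the union of the root paths. Repeating the factors of shared ancestors can only decrease this product, which proves the claim. The formula for $t_h$ follows from (i) and (ii). ∎

**Proof of Theorem 3.** Write $\mu=\mu_{\rm bin}$. Descendants of an $\omega$-light cell are $\omega$-light. If such a cell has depth $h$ and count $c$, then for $u\ge z_{h-1}$ Lemma 2 gives
$$\lambda_G(u-\mu c)\ge\lambda_G((1-\omega)u)\ge(1-\omega)\lambda_G(u).$$
Integrating over $[z_{h-1},z_h]$ yields
$$p_h(c)\le q^{1-\omega}. \tag{4}$$

Choose $\omega_0\in(0,\omega]$ with $2q^{1-\omega_0}<1$. By (4), the subtree of a reached $\omega_0$-light cell contains at most $(1-2q^{1-\omega_0})^{-1}$ split cells in expectation. Every split cell is either $\omega_0$-heavy or lies in such a subtree attached to a split $\omega_0$-heavy cell. It therefore suffices to bound the expected number of split $\omega_0$-heavy cells.

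There are at most $2H_\omega$ maximal $\omega$-light cells. Fix one, of depth $h$. It holds at most $z_{h-1}/\mu$ records, while each $\omega_0$-heavy cell in its subtree holds more than $\omega_0z_{h-1}/\mu$. So there are at most $1/\omega_0$ such cells $j$ levels down. By (4), each is split with probability at most $q^{(1-\omega)j}$. The expected number of split $\omega_0$-heavy cells is thus at most
$$H_\omega+\frac{2H_\omega}{\omega_0(1-q^{1-\omega})}.$$

For the second inequality, depth $h\ge1$ contains at most $\lfloor n\mu/(\omega z_{h-1})\rfloor$ cells that are $\omega$-heavy. Since $z_{h-1}$ is at least a constant times $\sqrt h$, these terms sum to $O(n^2\mu^2)$. ∎

**Proof of Theorem 4(i).** Let $B(x)$ be the bin containing $x$. On the empty dataset,
$$\int\mathbb P\big(\operatorname{vol}B(x)<2^{-h}\big)\,dx\le K_02^{-h}.$$
Choose an $x$ at which the integrand is at most $K_02^{-h}$, and a $y$ at which the sensitivity is tight. We may assume $c=t_h$ is finite. Let $D$ consist of $c$ copies of $(x,y)$, and consider the event
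$$\operatorname{vol}B(x)<2^{-h}\quad\text{and}\quad\big\langle Y_{B(x)},f_{B(x)}(x,y)\big\rangle\ge c .$$

Given the bins, the inner product is distributed as $c+\sigma G$ under $D$ and as $\sigma G$ on the empty dataset, where $G$ is standard normal. The event therefore has probability at least $1/4$ under $D$. On the empty dataset its probability is at most $K_02^{-h}\Phi(-\nu c)$.

Group privacy and $\Phi^{-1}(1/4)>-1$ give
$$\Phi(-\mu c-1)\le K_02^{-h}e^{-\nu^2c^2/2}.$$
Hence $c\to\infty$ as $h\to\infty$. Taking logarithms,
$$(\mu^2-\nu^2+o(1))\,c^2/2\ge h\log2-\log K_0,$$
which is (2). If no sums are released, use only the condition on the volume. ∎

**Proof of Theorem 4(ii).** Choose $\nu'>\nu$ with $\mu'=\sqrt{\mu_{\rm bin}^2+\nu'^2}<\mu$. The event $\sigma\ge1/\nu'$ has probability $\eta>0$. Let $\pi$ be the density of the noise in (1), and let $\pi_0$ be its density conditional on this event. Then $\pi\ge\eta\pi_0$.

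Let $\phi_s$ be the density of $\mathcal N(0,s^2I_k)$. For $1/\mu_{\rm agg}\le s\le s'$, we have $(\mu_{\rm agg}s')^{-k}\phi_s\le\phi_{s'}$. Averaging over $s'$ shows that, for $1/\mu_{\rm agg}\le s<1/\nu'$,
$$\mathbb E\big[(\mu_{\rm agg}\sigma)^{-k}\mid\sigma\ge1/\nu'\big]\,\phi_s\le\pi_0 .$$
Consequently $\pi_0/C\le\pi\le C\pi_0$ for some $C\ge1$ that does not depend on $a$.

Fix neighbors $D,D'$ in either order, with output laws $P,P'$. Let a test $\psi$ have expectations $\alpha,\alpha'$ under them. We must show $\alpha'\le\Gamma_\mu(\alpha)$.

*The tails.* Define $P_0,P_0'$ by using the noise density $\pi_0$ in the one bin containing the differing record, leaving everything else unchanged. Given the tree, the modified sums are $\nu'$-close, even if the scales are revealed. By Theorem 1 and composition, $P_0$ and $P_0'$ are $\mu'$-close.

The ratios $dP/dP_0$ and $dP'/dP_0'$ lie in $[1/C,C]$. Concavity and $\Gamma_{\mu'}(0)=0$ therefore give
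$$\alpha'\le C\,\Gamma_{\mu'}(\min\{1,C\alpha\})\le C^2\,\Gamma_{\mu'}(\alpha).$$
Now $\Gamma_{\mu'}(\alpha)/\Gamma_\mu(\alpha)\to0$ as $\alpha\to0$. So there is $\alpha_0\in(0,1/2)$, depending only on $C,\mu,\mu'$, such that the claim holds whenever $\alpha\le\alpha_0$.

If $\alpha'\ge1-\alpha_0$, apply this result to $1-\psi$ with the datasets exchanged. It gives $1-\alpha\le\Gamma_\mu(1-\alpha')$, which is equivalent to the claim. If $\alpha'<1-\alpha_0<\alpha$, the claim is immediate.

*The middle.* It remains to treat $\alpha\in[\alpha_0,1-\alpha_0]$. Consider the hybrid output whose tree is drawn from $D'$ and whose sums are computed from $D$. By Theorem 1, it is within total variation distance $\mu_{\rm bin}/a$ of $P$. It is also $\mu_{\rm agg}$-close to $P'$, since their trees have the same law. Thus
$$\alpha'\le\Gamma_{\mu_{\rm agg}}\big(\min\{1,\alpha+\mu_{\rm bin}/a\}\big).$$
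As $a\to\infty$, the right side converges uniformly to $\Gamma_{\mu_{\rm agg}}(\alpha)$. This limit is strictly below $\Gamma_\mu$ on the compact interval $[\alpha_0,1-\alpha_0]$. The claim therefore holds for all large $a$, uniformly over datasets and tests.

*The threshold.* Lemma 2 gives $S_a(u)\le\Phi(-u)$, so $b_h\le z_h$. By (3), a depth-$h$ cell is split with probability at least $1/2$ once $\mu_{\rm bin}c(v)\ge z_h-S_a^{-1}(1/2)$. ∎

**Proof of Theorem 5.** The cube $Q$ has depth $h=d\log_2R$, so $2d\log R=2h\log2$.

(i) Choose constants $\mu_{\rm bin}<\mu$ and $q<1/2$ with
$$\gamma'=\gamma\,\frac{\mu_{\rm bin}}{\mu}\sqrt{\frac{\log2}{\log(1/q)}}>1 .$$
Set $\mu_{\rm agg}=\sqrt{\mu^2-\mu_{\rm bin}^2}$, and let $r\to\infty$ with $2^{dr}\le\log n$. Algorithm 2 is $\mu$-GDP by composition, and $K_0=O(\log n)$. Since $\mu_{\rm bin}n/z_h\to\gamma'$, Theorem 2 shows that $Q$ is split with probability tending to one.

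Take $\omega_0>0$ with $2q^{1-\omega_0}<1$, and fix $\ell\ge1$ with $2^{1-\ell}\gamma'<\omega_0$. With probability tending to one, every cell $\ell$ levels below $Q$ holds at most $2^{1-\ell}n$ records and is therefore $\omega_0$-light. By (4), Algorithm 1 then has $O_P(1)$ leaves inside $Q$, and their depths below $Q$ are $O_P(1)$.

After refinement, the following statements hold with probability tending to one.

- Each bin inside $Q$ occupies at least a fraction $\log^{-2}n$ of it. Hence there are at most $\log^2n$ such bins.
- Each of these bins holds at least $n/(2\log^2n)$ records. This follows from Chernoff's inequality and a union bound over the at most $2\log^2n$ dyadic subcells that are large enough.
- All coordinates of all $G_B$ are at most $\log n$ in absolute value, since Theorem 3 gives $O_P(n^2\log n)$ bins in total.
- No response is clipped.

On this event, for large $n$, the retained bins are exactly those inside $Q$.

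Weighted least squares is equivariant under invertible linear changes of $(1,x)$, so we may work in the coordinates $(1,u)$. Let $c_B$, $s_B$ and $\eta_B$ be the sums of $1$, $(1,u_i)$ and $e_i$ over a retained bin. The vectors $R(m_B-m)$ and $Rw_B$ are bounded, so $\tilde c_B-c_B$ and $\tilde s_B-s_B$ are $O(\log n)$. With $\vartheta=(\beta_0,\beta)$, this gives, uniformly in $B$,
$$\tilde t_B-\tilde s_B^\top\vartheta=\eta_B+O(\log^2n),\qquad \frac{\tilde s_B}{\tilde c_B}=\frac{s_B}{c_B}+O\Big(\frac{\log^3n}{n}\Big).$$
The vectors $s_B/c_B$ are bounded, and $\sum_B|\eta_B|\le\sum_i|e_i|=O_P(n)$. Writing $M=\sum_Bs_Bs_B^\top/c_B$, we obtain
$$\hat\vartheta-\vartheta=\big(M+o_P(n)\big)^{-1}\Big(\sum_B\frac{s_B\eta_B}{c_B}+o_P(\sqrt n)\Big).$$

The tree does not use the responses. Given the covariates and the tree, the last sum, taken over the bins inside $Q$, is therefore $\mathcal N(0,M)$. Each bin has diameter at most $\sqrt d\,2^{-r}$ in $u$, so $M/n$ differs by $o(1)$ from the sample second-moment matrix of $(1,u_i)$. Hence $M/n\to\operatorname{diag}(1,I_d/12)$ in probability, and Slutsky's theorem gives the stated limit.

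(ii) On the empty dataset, some depth-$h$ cell $Q$ is split with probability at most $K_02^{-h}$. Place the covariates in that cube. By group privacy, it is split with probability at most
$$\Phi\big(\mu n-(1+o(1))\sqrt{2h\log2}\big)\to0 .$$
When $Q$ is not split, all records lie in one bin.

Compare $\beta=0$ with $\beta=(1,0,\dots,0)$, taking $\beta_0=0$. Under either value, the estimator agrees with probability $1-o(1)$ with a fixed randomized function of the covariates, the tree and $\sum_iy_i$. The covariates and tree have the same law under both values. Given them, the total is $\mathcal N(0,n)$ or $\mathcal N(\sum_iu_{i1},n)$.

The Kullback–Leibler divergence is thus $\mathbb E(\sum_iu_{i1})^2/(2n)=1/24$. By Pinsker's inequality, the two probabilities of $\|\hat\beta-\beta\|_2\ge1/2$ sum to at least $1-\sqrt{1/48}-o(1)$. This exceeds $0.8$ for large $n$.

(iii) At every depth $j\ge n/\tau+1$, PrivTree splits a reached cell with probability $1/4$. Since $h$ is of order $n^2$, it splits $Q$ with probability at most $4^{-(h-O(n))}\to0$. The argument in (ii) then applies. ∎
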